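\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\OK}{\mathcal O}
\newcommand{\E}{\mathcal E}
\newcommand{\OT}{\operatorname{OT}}
\newcommand{\tO}{\widetilde O}
\title{Exact Optimal Transport with Rank-$d$ Costs in Time $n^{2-1/\mathrm{polylog}\,d}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A cost matrix of rank $d$, such as a matrix of squared Euclidean distances, is described by $O(nd)$ numbers, and some optimal transport (OT) plan has fewer than $2n$ nonzero entries. Yet general exact solvers take quadratic time, and even checking a dual solution by range searching takes time $n^{2-\Theta(1/d)}$. We show that, for polynomially bounded integer data, an exactly optimal plan can be found in randomized time $n^{2-1/(\log d)^{O(1)}}$. The saving in the exponent thus decays polylogarithmically in the rank. The proof combines an algebraic method for listing the negative entries of a low-rank matrix with a path-following method that uses few such lists.
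\end{abstract}

\section{Introduction}
Optimal transport compares two measures through the cheapest way of moving one onto the other. For measures with $n$ atoms, minimum-cost flow solves the problem exactly in time $n^{2+o(1)}$ \cite{CKL}. This is essentially optimal for an arbitrary cost matrix. The costs used in practice often have low rank, and the natural question is how much time this saves when no accuracy is given up.

{\bf Low-rank kernels and plans.}
Sinkhorn's method \cite{Cut} can be accelerated by factorizing its kernel \cite{ABRN}. One can also restrict the plan to have low rank \cite{SCP,SHR}. Liu, Zhang, Zheng and Qian \cite{LZZQ} add a sparse component to the plan and observe that their model is exact once this component may have $2n-1$ entries. Their algorithm exploits low-rank costs, but is only claimed to reach a stationary point of a surrogate problem.

{\bf Geometric methods.}
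Testing dual feasibility for a rank-$d$ cost is a maximum inner product problem. For this problem, and for bichromatic closest pair, the classical bound is $n^{2-\Theta(1/d)}$ \cite{Yao,AESW}; see \cite{Wil,SXY} for recent accounts. Biclique covers give a similar exponent for unweighted geometric matching \cite{CCCK}. Under the strong exponential time hypothesis, the saving must tend to zero as $d$ grows \cite{SXY}.

{\bf Algebraic methods.}
For Boolean vectors of dimension $c\log n$, the polynomial method finds a closest pair in time $n^{2-1/\tO(\sqrt c)}$ \cite{ACW}. Beretta, Cohen-Addad, Jayaram and Waingarten \cite{BCJW} reduce \emph{approximate} earth mover's distance to approximate closest pair, and so bring algebraic speedups to that problem.

This paper computes the exact optimum. Its contributions are the following.
\begin{enumerate}
\item We list the negative entries of a rank-$d$ integer matrix with a saving of $1/(\log d)^{O(1)}$ in the exponent.
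\item We reduce exact OT with arbitrary marginals to this task, losing only a constant factor in the saving.
\end{enumerate}
The constants are enormous, so the result concerns complexity and not practical computation.

Several ideas come from elsewhere. Proposition~\ref{prop:rank} generalizes an identity of Sch\"onhage \cite{Sch} using set systems like those of matching vector codes \cite{DGY}. Splitting the entries of a thin matrix product into shared and private parts is an idea of Alman and Vassilevska Williams \cite{AVW}. Proposition~\ref{prop:sum} implies that the hyperclique hypothesis is false, a result of Fischer \cite{Fis}. We prove the quantitative form that we need; we have not compared the proofs and claim no priority for it. We also use prime-power moduli as in \cite{BT}, products of noisy encodings as in \cite{Bra}, number fields as in \cite{Gur}, and a self-normalizing barrier in the spirit of \cite{LS}.

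\paragraph{Notation.}
The rank $d$ and a precision exponent $\kappa\ge1$ are constants, and $n$ is large. The notation $\tO$ hides powers of $\log n$. Implied constants in running times may depend on $d,\kappa$; exponents in bounds such as $h^{O(1)}$ and $(\log 2d\kappa)^{O(1)}$ are absolute. All numbers have polylogarithmic bit length, and all randomized statements hold with high probability. Auxiliary symbols are local to each proof.

\section{Preliminaries}
\subsection{Optimal Transport and Its Dual}
Let $C\in\Z^{n\times n}$, and let $p,q\in\Z_{\ge0}^n$ have equal sums. Zero masses are allowed, so the supports may have different sizes. Then
\[
\OT=\min\{\langle C,T\rangle: T\ge0,\ T\mathbf 1=p,\ T^\top\mathbf 1=q\}.
\]
A dual point $\pi=(u,v)$ has value $D(\pi)=\langle p,u\rangle+\langle q,v\rangle$ and slacks $s_{ij}=C_{ij}-u_i-v_j$. It is \emph{feasible} if all slacks are nonnegative. For a step $\Delta=(\Delta u,\Delta v)$ we write $\Delta_{ij}=\Delta u_i+\Delta v_j$.

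Let $\OT_E$ be the optimum over plans supported on $E\subseteq[n]^2$. If finite, it is an integer. It then has an optimal dual, given by residual shortest paths, with entries bounded by $U=4n(\|C\|_\infty+1)$.

\subsection{Fast Sub-routines}
We use three known results.
\begin{itemize}
\item[(F1)] Minimum-cost flow with $m$ arcs and polynomially bounded integer data is solvable, with optimal potentials, in time $m^{1+o(1)}$ \cite{CKL}. By duality, this minimizes sums of convex piecewise linear functions of differences of variables, under difference constraints.
\item[(F2)] An $N\times N^{0.17}$ matrix and an $N^{0.17}\times N$ matrix can be multiplied in time $N^{2+o(1)}$ \cite{Cop}.
\item[(F3)] Laplacian systems can be solved to inverse polynomial accuracy in nearly linear time \cite{ST}. Keeping each edge with probability at least a large multiple of $\log n$ times its leverage score, and reweighting, preserves the Laplacian quadratic form within a factor two \cite{SS}.
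\end{itemize}

\subsection{Thin Functions}
Let $\Omega$ be a product of finite sets. A \emph{block} is a set of Boolean coordinates of $\Omega$.
\begin{definition}
A function on $\Omega$ is \emph{$\eta$-thin} on a block $Z$ if its degree as a multilinear polynomial in the bits of $Z$ is at most $\eta|Z|$. Its coefficients may depend arbitrarily on the other coordinates.
\end{definition}
For $\eta\le0.003$ there are at most $2^{0.03|Z|}$ such monomials. We store a thin function by its coefficients or, equivalently, by its values where $Z$ has weight at most $\eta|Z|$. Fast zeta and M\"obius transforms convert between these forms, and evaluate the function on all of $\{0,1\}^Z$, in time nearly linear in the tables involved.

\section{Methodology}
We first state the main result. We then describe the search for negative entries and the optimization method, and finally bound the total cost. Omitted proofs are in the appendix.

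\subsection{Exact Computation of the OT Distance}
\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2>0$ with the following property. Fix $d,\kappa\ge1$ and put $\delta=c_1(\log_2 2d\kappa)^{-c_2}$. Suppose that $C=AB^\top$ is given by $A,B\in\Z^{n\times d}$, and that all entries of $A,B,p,q$ are at most $n^\kappa$ in absolute value. Then an optimal plan with at most $2n-1$ nonzero entries can be computed, with high probability, in time $O(n^{2-\delta})$.
\end{theorem}
This plan is a global optimum of the low-rank and sparse model of \cite{LZZQ} whenever the sparsity budget is at least $2n-1$.

\begin{corollary}
For polynomially bounded integer points in $\mathbb R^d$ and polynomially bounded integer masses, OT with squared Euclidean cost can be solved exactly in time $n^{2-1/(\log d)^{O(1)}}$.
\end{corollary}
Indeed, that cost has an explicit factorization of width $d+2$.

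\subsection{Searching a Low-rank Matrix}\label{sec:search}
Throughout, $g=\Theta(\log n)$ is a multiple of $100$, $\varepsilon=2^{-g}$, and $\log|\Omega|=O(g)$. The first tool sums a product of thin functions without visiting every point.

\begin{proposition}\label{prop:sum}
For each constant $h\ge3$ there are $K(h),L(h)\le h^{O(1)}$ with the following property. Let $\Xi,Z_1,\dots,Z_h$ be disjoint blocks with $|\Xi|=g$ and $|Z_i|\ge L(h)g$. Let $f_i:\Omega\to\Z$ be $1/K(h)$-thin on $Z_i$. Then the sums of $f_1\cdots f_h$ over $\{0,1\}^\Xi$, for all values of the other coordinates, can be computed in total time $O(|\Omega|2^{-0.96g})$.
\end{proposition}

The second tool rewrites a rank-$R$ matrix using far fewer than $R$ terms.

\begin{proposition}\label{prop:rank}
Let $k\ge2$ be constant, let $p\in[6k,12k]$ be prime, and let $z\ge\log_2R$. Let $M=1+\zeta+\dots+\zeta^{p-1}$, where $\zeta$ is a positive multiple of $p$. There are sets $X,Y$ of size $2^{O(k^3z)}$ such that the following holds on $\Omega=X\times Y\times\Omega'$.

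Let $F=\sum_{r\le R}a_rb_r$, where $a_r$ is independent of $Y$ and $b_r$ is independent of $X$. Then $F$ is congruent modulo $M$ to a sum of $Q=2^{O((1+z/k)\log k)}$ terms. Each term is either
\begin{enumerate}
\item[(i)] independent of a $z$-bit block, after a change of coordinates in $X\times Y$; or
\item[(ii)] a product of two functions, independent respectively of two disjoint $z$-bit blocks of $X\times Y$.
\end{enumerate}
The terms can be tabulated in time $\tO(QR|\Omega|2^{-z})$.
\end{proposition}

We express the sign of an entry through congruences modulo $h=O(\log 2d\kappa)$ small primes. For each prime, the indicator of its congruence is encoded, modulo one, by a low-rank matrix. Proposition~\ref{prop:rank} gives these encodings small representatives, so that they can be multiplied. Proposition~\ref{prop:sum} then sums their product. This yields the following.

\begin{proposition}\label{prop:list}
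There is $\delta_0=(\log_2 4d\kappa)^{-O(1)}$ such that the following holds with $\varepsilon=\Theta(n^{-\delta_0})$. Let $\sqrt n\le N\le n$, and let $A,B\in\Z^{N\times d}$ have entries bounded by $n^\kappa$. Given a quota for each column of $AB^\top$, we can list that many negative entries of the column, or all of them if there are fewer, in time
\[
\tO\big(\varepsilon^{-0.1}(\varepsilon N^2+\textup{number of entries listed})\big).
\]
\end{proposition}
We may take $\delta_0$ smaller than any given absolute constant. Binary search with a separate threshold for each column also gives all column minima. Hence exact bichromatic nearest neighbors and the diameter obey the time bound of Theorem~\ref{thm:main}.

\subsection{Optimization}\label{sec:opt}
\paragraph{Barrier.}
We work in the box $\mathcal B=[-2U,U]^{2n}$. Let $\tau=n^{-O(\kappa)}$ be a power of two with $4n^2\tau(1+\|p\|_1)\le1$. The \emph{scales} are $t=\tau,2\tau,4\tau,\dots$, up to the first that exceeds $5U$. Rows and columns are called vertices. With $\alpha=1/\ln n$, define
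\[
z_{v,t}(\pi)=\varepsilon+\frac1n\sum_{e\ni v}\exp(-s_e/t),\qquad
\Phi(\pi)=\sum_{v,t}z_{v,t}(\pi)^\alpha .
\]
Each vertex samples $\varepsilon^{-9}$ incident pairs independently, once and for all. Let $\widehat\Phi$ be obtained from $\Phi$ by replacing each average with the sample average. Both functions are convex. We follow the minimizers of $F_\gamma=\widehat\Phi-\gamma D$ as $\gamma$ increases.

\paragraph{Screening.}
A small set of pairs controls all the others, in the following sense: a step that respects this set can endanger another pair only if the barrier is strongly curved along the step.

\begin{proposition}\label{prop:screen}
Let $\pi\in\mathcal B\cap(\tau\Z)^{2n}$ have all slacks at least $\tau$. In time $\tO(\varepsilon^{0.9}n^2)$ we can find a set $E(\pi)$ of $\tO(\varepsilon n^2)$ pairs, containing the sampled pairs, with the following property. Suppose that $\pi+\Delta$ is feasible, that $\Delta_e\le s_e/40$ on $E(\pi)$, and that $\Delta_e>s_e/2$ for some pair $e$. Then
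\[
\Phi(\pi)+\Phi(\pi+\Delta)-2\Phi(\pi+\Delta/2)=\Omega(\varepsilon n/\log^5n).
\]
\end{proposition}

\begin{algorithm}[ht]
\caption{Path following with screening}\label{alg}
\begin{algorithmic}[1]
\State Set $\pi=-2U\cdot\mathbf 1$. Choose $\gamma=n^{-O(\kappa)}$ with $\gamma|D|\le1$ on $\mathcal B$.
\State Let $E$ be the support of the north-west corner plan.
\While{$\gamma\le n^2$}
\Repeat
\State Compute $E(\pi)$ and add it to $E$.
\State Minimize $F_\gamma(\pi+\Delta)$ within $\varepsilon^2n$, subject to $\pi+\Delta\in\mathcal B$ and $\Delta_e\le s_e/40$ on $E(\pi)$.\label{line:solve}
\State Find the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ for which $\pi+\lambda\Delta$ is feasible.
\State Obtain the new $\pi$ by mapping each entry $x$ of $\pi+\lambda\Delta$ to $\max\{-2U,\tau\lfloor x/\tau\rfloor-\tau\}$.
\Until{$80$ steps with $\lambda=1$ have been made at this $\gamma$}
\State $\gamma\gets(1+\sqrt\varepsilon)\gamma$.
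\EndWhile
\State \Return an optimal plan among those supported on $E$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis}\label{sec:cx}
\begin{proposition}\label{prop:iter}
Algorithm~\ref{alg} makes $\tO(\varepsilon^{-1/2})$ steps, each taking time $\varepsilon^{0.9}n^{2+o(1)}$. At termination, $\OT_E=\OT$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All calls to Proposition~\ref{prop:list} have rank at most $d+2$ and, after scaling, precision exponent $O(\kappa)$. Choose $\varepsilon$ accordingly. The steps take total time $\varepsilon^{0.4}n^{2+o(1)}$. Since $|E|=\tO(\varepsilon^{1/2}n^2)$, the final call to (F1) is within this bound. Cycles in the support of an optimal plan have cost zero. Cancelling them with dynamic trees \cite{SlT} takes time $\tO(|E|)$ and leaves a forest, which has at most $2n-1$ edges.
\end{proof}

\section*{Conclusion}
Low rank speeds up exact OT by a polynomial factor whose exponent decays only polylogarithmically in the rank. The method needs polynomially bounded data and randomization. Removing these restrictions, and determining the best power of $\log d$, remain open.

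\appendix
\section{Omitted Proofs}
\subsection{Auxiliary Lemmas}

\begin{lemma}[Splitting]\label{lem:split}
Fix constants $a,b,T$, a constant $\eta\le0.001$, and a constant prime $K\ge a$. Let $z,m,m'=\Theta(g)$ satisfy $z,m\le m'$ and
\begin{equation}\label{eq:K}
(e/\eta K)^{\eta m}\le2^{-3z}.
\end{equation}
Let $f_1,\dots,f_h$ be $1/K$-thin on disjoint blocks $Z_i$, each of at least $2T(a+b)K^2m'$ bits. Place some of these functions in distinct cells of an $a\times b$ array. Choose pairwise disjoint \emph{reserves} $R_i\subseteq Z_i$ of $m'$ bits and \emph{targets} $C_{t,j}$, for $t\le T$ and $j\le b$, of between $m$ and $m'$ bits. Each target lies inside one $Z_i$ or outside all of them.

Then each $f_i$ is a sum of $O(g)$ functions such that, for every choice of summands, again called $f_i$, the following holds after permuting the bits within each $Z_i$.
\begin{enumerate}
\item Each $f_i$ is $\eta$-thin on $R_i$ and on every target inside $Z_i$.
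\item There are disjoint blocks $W_1,\dots,W_T$, avoiding the reserves, where $W_t$ consists of $C_{t,1},\dots,C_{t,b}$ and bits of the $Z_i$. Each $W_t$ has a second coordinate system, containing disjoint $z$-bit blocks $J_{t,1},\dots,J_{t,a}$.
\item The function in cell $(\rho,j)$ is a sum of pieces indexed by $\{\mathrm{row},\mathrm{col}\}^T$, all $\eta$-thin on its reserve. If letter $t$ is $\mathrm{row}$, the piece is independent of $J_{t,\rho}$ in the second system. If it is $\mathrm{col}$, the piece is $2\eta$-thin on $C_{t,j}$ in the original system.
\end{enumerate}
The pieces are computed in time $\tO(|\Omega|2^{-m'/2})$. Afterwards, any product of pieces can be tabulated in nearly linear time on any set of points that leaves the reserves unrestricted.
\end{lemma}

\begin{proof}
\emph{Layout.} Fix $t$, and let $C$ be the union of its targets. Attach to each bit $\mu\in C$ a plane of bits $w(\mu,\sigma)$, $\sigma\in\F_K^2$, with $w(\mu,0)$ the bit $\mu$ itself. Put $e_\rho=(1,\rho)$. If $\mu\in C_{t,j}$ and $f_i$ is in cell $(\rho,j)$, take the bits $w(\mu,\lambda e_\rho)$, $\lambda\ne0$, from $Z_i$. These punctured lines are disjoint. Take the rest of the planes, and blocks $J_1,\dots,J_a$, from unused bits of $Z_1$. This defines $W_t$.

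Choose a random map $c:\{0,1\}^z\to\F_K^C$. By \eqref{eq:K}, the images of two distinct words agree on more than an $\eta$ fraction of a given target with probability at most $2^{-3z}$. We may therefore assume that this never happens.

\emph{Spreading.} Consider the following $O(4^z)$ subsets of $Z_i$: the reserve; the targets inside $Z_i$; and, if $f_i$ is in cell $(\rho,j)$, for each $t$ and each $J\ne J'$ the set
\begin{equation}\label{eq:sets}
\{w(\mu,(c(J)_\mu-c(J')_\mu)e_\rho):\mu\in C_{t,j},\ c(J)_\mu\ne c(J')_\mu\},
\end{equation}
padded to $|C_{t,j}|$ bits. A monomial of $f_i$ contains at most a $1/K$ fraction of $Z_i$. After a random permutation of $Z_i$, it contains more than an $\eta$ fraction of a given set $I$ in this family with probability at most $(e/\eta K)^{\eta|I|}\le2^{-3z}$. So among $O(g)$ random permutations, every monomial has one that is good for all these sets. Grouping monomials by their first good permutation gives the summands and proves item 1.

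\emph{Splitting.} The second system on $W_t$ is $(J_1,\dots,J_a,\widetilde w)$, where
\[
\widetilde w(\mu,\sigma)=w\Big(\mu,\sigma-\sum_\rho c(J_\rho)_\mu e_\rho\Big).
\]
Let $M_{t,\rho}$ sum a function over $J_\rho$ in this system. For $f$ in cell $(\rho,j)$, the function $M_{t,\rho}f$ is independent of $J_\rho$.

In the original system, $M_{t,\rho}f-f$ is a sum over $J'\ne J_\rho$. Its term is $f$ evaluated with $J'$ in place of $J_\rho$ and with each plane translated. The translation moves $w(\mu,0)$ to position $(c(J_\rho)_\mu-c(J')_\mu)e_\rho$. Thus at most $\eta|C_{t,j}|$ variables of $C_{t,j}$ stay in place, and the others move into a set \eqref{eq:sets}. Every term is therefore $2\eta$-thin on $C_{t,j}$.

Now expand $f=\prod_t\big(M_{t,\rho}+(\mathrm{id}-M_{t,\rho})\big)f$. Operators with different $t$ act linearly on disjoint coordinates, so each preserves the properties created by the others. They also preserve thinness on the reserves. This proves items 2 and 3.

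Each operator takes nearly linear time on the table of coefficients along the reserve. The permutations can be tested by enumeration in time $\tO(4^z2^{0.03|Z_i|})$. The last claim follows by evaluating each piece along its reserve.
\end{proof}

We view the ring of integers $\OK$ of a totally real field of degree $m$ as a lattice in $\mathbb R^m$, through the embeddings $\sigma_1,\dots,\sigma_m$. Multiplication is then coordinatewise. Write $\mathbf e=(1,0,\dots,0)$.

\begin{lemma}[Number fields]\label{lem:field}
There are absolute constants $D_0,m_0$ such that, for each large $m=m_02^j$, a totally real field of degree $m$ and a basis of its ring $\OK$ can be built in time $2^{O(m)}$, with the following properties.
\begin{enumerate}
\item Every point of $\mathbb R^m$ is within Euclidean distance $D_0\sqrt m$ of $\OK$.
\item For $|y|\le1$ there is $\omega\in\OK$ with $|\sigma_1(\omega)-y|\le2^{-m}$ and $\|\omega\|_2\le5D_0\sqrt m$.
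\item For $H\ge1$, at most $(2H+1)^m$ elements satisfy $\|\omega\|_1\le Hm$.
\end{enumerate}
The elements in items 1 and 2 can be found with $2^{O(m)}$ operations, and those in item 3 can be listed with $O(H)^m$ operations.
\end{lemma}

\begin{proof}
Some totally real field has an infinite, totally real, unramified $2$-class field tower \cite{GS,Mar}. All its finite subextensions have the same root discriminant $D_0$.

A nonzero vector in the dual lattice of $\OK$ has coordinate product at least $D_0^{-m}$ in absolute value. Its length is therefore at least $\sqrt m/D_0$, and this remains true after any diagonal scaling of determinant one. The covering radius of a lattice times the minimum of its dual is at most $m/2$ \cite{Ban}. This proves item 1 for all such scalings. Item 2 follows by scaling the first coordinate by $4^{m-1}$, scaling the others by $1/4$, and approximating $y\mathbf e$. Nonzero elements of $\OK$ have $\ell_1$ norm at least $m$, so a packing argument gives item 3.

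Closest vectors can be found with $2^{O(m)}$ operations \cite{MV}. To list the elements in item 3, cover the $\ell_1$ ball by $O(H)^m$ cubes of side $1/4$ and find the closest vector to each center. This suffices because distinct elements are at distance at least $\sqrt m$.

It remains to climb the tower. Each finite subextension $\K$, of degree $m$, has a totally real unramified quadratic extension, and every such extension stays in the tower. By item 1, the extension contains an integer $\beta\notin\K$ of length $O(\sqrt m)$. If $\beta'$ is its conjugate over $\K$, the extension is $\K(\sqrt\omega)$, where $\omega=(\beta-\beta')^2\in\OK$ has $\ell_1$ norm $O(m)$. Try all $2^{O(m)}$ candidates. For each, the ring of integers and its discriminant are computable in polynomial time once a number of size $2^{O(m)}$ has been factored \cite{BL}.
\end{proof}

\subsection{Missing Proofs in Sec.~\ref{sec:search}}

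\begin{proof}[Proof of Proposition~\ref{prop:sum}]
\emph{Two factors.} Let $f,f'$ be $0.003$-thin on disjoint blocks $x,x'$ of $10g$ bits. Suppose we sum over a further block $\xi$ of at most $g$ bits. Fix all other coordinates, and write
\[
f=\sum_\beta x^\beta f_\beta(x',\xi),\qquad f'=\sum_{\beta'}x'^{\beta'}f'_{\beta'}(x,\xi).
\]
The sums for all $(x,x')$ form a matrix product with inner index $(\xi,\beta,\beta')$. This index has at most $2^{1.6g}$ values. By (F2), the cost is $2^{o(g)}$ per output.

\emph{Three factors.} Apply Lemma~\ref{lem:split} with
\[
a=1,\quad b=2,\quad T=100,\quad \eta=0.001,\quad m=g/100,\quad m'=z=10g.
\]
Then \eqref{eq:K} holds for an absolute constant $K$. Place $f_1,f_2$ in the array. Let each $C_{t,1}$ consist of $10g$ bits of $Z_3$, and let the $C_{t,2}$ partition $\Xi$ equally. There are $\tO(1)$ resulting products $f_1'f_2'f_3$, where $f_1',f_2'$ are pieces. Each falls under one of three cases.
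\begin{enumerate}
\item[(i)] The piece $f_1'$ has letter col at some $t$. Then $f_1'f_3$ is $3\eta$-thin on $C_{t,1}$, and $f_2'$ is thin on its reserve. Use the two-factor algorithm.
\item[(ii)] Both pieces have letter row at some $t$. In the second system on $W_t$, the function $f_1'f_2'$ is independent of $J_{t,1}$, and $f_3$ is thin on its reserve. Use the two-factor algorithm to sum over $\Xi\setminus C_{t,2}$. This gives $|\Omega|2^{-0.99g}$ outputs. Return to the original coordinates and sum over $C_{t,2}$ directly.
\item[(iii)] All letters of $f_2'$ are col. Then $f_2'$ is $2\eta$-thin on $\Xi$. For each of its at most $2^{0.03g}$ monomials $\xi^\beta$, sum $\xi^\beta f_1'f_3$ by the two-factor algorithm, using the reserves. Combine the results with the coefficients of $f_2'$.
\end{enumerate}
The total time is $|\Omega|2^{-0.97g+o(g)}$. This defines $K(3)\ge1000$ and $L(3)\ge10$.

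\emph{More factors.} For $h\ge4$ we reduce to
\[
h'=\min\big\{h-1,\ \lceil\sqrt h\,\rceil(\lceil\log_2h\rceil+1)\big\}
\]
factors. Use Lemma~\ref{lem:split} with $z=L(h')g$, $\eta=1/(3hK(h'))$, $m=m'=3z/\eta$, and a prime $K\in[6/\eta,12/\eta]$. Then \eqref{eq:K} holds. All targets are taken inside the $Z_i$, so $\Xi$ is untouched.

To reach $h-1$ factors, take $a=T=1$ and $b=2$. Place $f_1,f_2$ in the array, with targets in $Z_3,Z_4$ respectively. If both pieces are row pieces, their product is independent of $J_{1,1}$. Otherwise a col piece times $f_3$ or $f_4$ is $3\eta$-thin on its target. In both cases two factors merge, and the remaining factors use their reserves.

To reach the other value, take $a=b=\lceil\sqrt h\,\rceil$ and $T=\lceil\log_2h\rceil+1$, and place all the factors. A product of pieces carries $h<2^T$ words. Choose a word $W$ that is not the complement of any of them. Assign each piece to an index $t$ at which its word agrees with $W$.
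\begin{itemize}
\item If $W$ has letter row at $t$, use the second system on $W_t$ and multiply the assigned pieces row by row. The product in row $\rho$ is independent of $J_{t,\rho}$.
\item Otherwise multiply them column by column. The product in column $j$ is $2a\eta$-thin on $C_{t,j}$.
\end{itemize}
This gives $Ta$ factors, some possibly equal to $1$.

In both constructions the new factors are $1/K(h')$-thin on disjoint blocks of at least $L(h')g$ bits. They are tabulated, at the points where their blocks have low weight, in time $\tO(|\Omega|2^{-z/2})$. We may therefore take
\[
K(h)\le36hK(h'),\qquad L(h)\le(hK(h'))^{O(1)}L(h').
\]
Since $h'\le h^{2/3}$ for large $h$, both $\log K(h)$ and $\log L(h)$ are $O(\log h)$. The recursion has constant depth and creates $\tO(1)$ products.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Modulo $M$, the number $p$ is invertible, $\zeta^p=1$, and $\sum_{\tau\in\F_p}\zeta^{j\tau}=0$ for $p\nmid j$. So Fourier inversion on $\F_p^2$ is available.

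\emph{An identity.} Let $\Gamma=\F_p^{p^2}$. For $I\in\{0,1\}^k$, let $\theta_I\in\Gamma$ be the indicator of the graph of a polynomial of degree less than $k$ over $\F_p$, with distinct polynomials for distinct $I$. For $0\le t<p$, let $\alpha_{I,t}$ be the indicator of the first $t$ points of this graph. Then
\begin{equation}\label{eq:design}
\langle\alpha_{I,t},\theta_I\rangle=t,\qquad \langle\alpha_{J,t},\theta_I\rangle\in[0,k)\quad(J\ne I).
\end{equation}
Consider $\sum_t a_t(I,x)b_t(y)$, where $x,y\in\Gamma$ and $t=(t_1,t_2)$ ranges over $[k,p)^2$. For $w=(w_1,w_2)\in\Gamma^2$, put $\chi_{J,t}(w)=\zeta^{\langle\alpha_{J,t_1},w_1\rangle+\langle\alpha_{J,t_2},w_2\rangle}$. For $\tau\in\F_p^2$, define
\[
A_\tau(w)=\sum_{J,t}a_t(J,w_1-\tau_1\theta_J)\chi_{J,t}(w),\qquad
B_\tau(w)=\sum_{J,t}b_t(w_2-\tau_2\theta_J)\chi_{J,t}(w)^{-1}.
\]
Fix $(I,x,y)$ and evaluate at $w(\tau)=(x+\tau_1\theta_I,y+\tau_2\theta_I)$. Expand
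\[
A_\tau(w(\tau))=\sum_{t\in[0,p)^2}\hat A_t\zeta^{t\cdot\tau},\qquad
B_\tau(w(\tau))=\sum_{t\in[0,p)^2}\hat B_t\zeta^{-t\cdot\tau}.
\]
By \eqref{eq:design}, terms with $J\ne I$ contribute to $\hat A_t$ only if $t_2<k$, and to $\hat B_t$ only if $t_1<k$. Hence $\hat A_t\hat B_t=a_t(I,x)b_t(y)$ for $t\in[k,p)^2$. Parseval's identity gives
\begin{equation}\label{eq:id}
\sum_{t\in[k,p)^2}a_tb_t=p^{-2}\sum_\tau A_\tau(w(\tau))B_\tau(w(\tau))-\sum_{t\notin[k,p)^2}\hat A_t\hat B_t .
\end{equation}
For each fixed $\tau$, both factors in the first sum on the right are independent of $I$ in the coordinates $(I,w(\tau))$. The second sum has $2pk-k^2\le0.44(p-k)^2$ products.

\emph{Iteration.} Let $X$ consist of $z$ copies of $\{0,1\}^k\times\Gamma$ and a spare $z$-bit block. Let $Y$ consist of $z$ copies of $\Gamma$ and a spare $z$-bit block.

Given a sum of $r\ge8p^2$ products, divide it into groups of $(p-k)^2$ products, padding with zeros. Apply \eqref{eq:id} to all groups, using the next unused copy in $X$ and $Y$. This gives $p^2$ \emph{marked} children, one for each $\tau$, and one unmarked child. Each child is a sum of at most $r/2$ products. Left factors remain independent of the unused part of $Y$, and right factors of the unused part of $X$. Independence created at earlier levels is preserved.

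Stop a branch when it has $\lceil z/k\rceil$ marks, which gives one term of type (i). Also stop when fewer than $8p^2$ products remain; these are terms of type (ii), by the spare blocks. The depth is at most $\log_2R\le z$, so the number of leaves is at most
\[
\sum_{j\le\lceil z/k\rceil}\binom zjp^{2j}\le(ekp^2)^{\lceil z/k\rceil}.
\]
Every factor, and every term of type (i), has a table of size at most $|\Omega|2^{-z}$. This gives the time bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:list}]
Let $\ell=\log_2(d\kappa)+\ell_0$ and $\delta_0=\ell^{-c}$, where first $c$ and then $\ell_0$ are chosen as large absolute constants. Take $g=\delta_0\log_2n+O(1)$ and $H=4^\ell$. Use Lemma~\ref{lem:field} with a degree $m$ such that
\[
2^{g/200}\le(8H)^m\le2^{g/100}.
\]
Let $P\ge(8H)^{1000}$ be the product of the first $h=O(\ell)$ primes. Each of them is $O(\ell^2)$.

\emph{Step 1: a modular filter.}
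Cover the possible negative entries by $\tO(1)$ intervals $[-a-T,-a+T]$, where $a\ge1$ and $T=a/(8Hm)$. Fix one interval, and let $F=AB^\top+a$, adding $a$ to every entry. Entries in the interval have $|F_{xy}|\le T$. Nonnegative entries of $AB^\top$ have $F_{xy}\ge8HmT$.

Expand each coordinate of each column vector in base $2^{-m}$, with digits from Lemma~\ref{lem:field}(2). This gives
\[
\Big|F_{xy}-\sum_{b\le d'}r_b(x)\sigma_1(\omega_b(y))\Big|\le T,\qquad \|\omega_b(y)\|_2\le5D_0\sqrt m,
\]
with real numbers $r_b(x)$ and $d'=O(d\kappa\ell/\delta_0)$. For large $\ell_0$ we have $7D_0^2d'\le H$.

Draw $\theta$ uniformly from $[1/(2T),1/T]$; a sufficiently fine grid suffices. Find $X_b(x)\in\OK$ within distance $D_0\sqrt m$ of $\theta r_b(x)\mathbf e$, and put $W_{xy}=\sum_bX_b(x)\omega_b(y)$. By Cauchy--Schwarz,
\[
\|W_{xy}-\theta F_{xy}\mathbf e\|_1\le5D_0^2d'm+1\le Hm-1.
\]
Let $\mathcal J=\{\omega\in\OK:\|\omega\|_1\le Hm\}$, so that $|\mathcal J|\le2^{g/100}$. Its elements are distinct modulo $P$. Say that $(x,y)$ \emph{passes} if $W_{xy}$ is congruent modulo $P$ to one of them. Every entry in the interval passes.

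If $(x,y)$ passes, then $\theta F_{xy}$ is within $2Hm$ of the set
\[
\Big\{P\sigma_1(\omega):\omega\in\OK,\ \sum_{j\ge2}|\sigma_j(\omega)|\le2Hm/P\Big\}.
\]
This set contains zero. A nonzero algebraic integer has norm at least one in absolute value, so by the AM--GM inequality distinct points of the set are at least $(P/8H)^{m-1}\ge2^{4g}$ apart. For a nonnegative entry, $\theta F_{xy}$ is uniform on an interval $[s/2,s]$ with $s\ge8Hm$. It is not within $2Hm$ of zero, and so it passes with probability $O(Hm2^{-4g})\le2^{-3g}$.

\emph{Step 2: low-rank encodings.}
Fix $\omega\in\mathcal J$. For a prime $q\mid P$, let $\chi_q(x,y)$ indicate that $W_{xy}\equiv\omega\pmod q$. Write elements of $\OK$ in the basis, and reduce all data to $[0,q)$. Then $\chi_q=\prod_{i\le m}[q\mid w_i]$, where each $w_i\ge0$ is an affine function of the $d'm$ coordinates of the $\omega_b(y)$, with integer coefficients depending on $x$.

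The $q$-th difference of a $q$-periodic integer function is divisible by $q$. Hence the coefficient of $\binom wj$ in the Newton series of $[q\mid w]$ is divisible by $q^{\lfloor j/q\rfloor}$. Put $\nu=5hg$. It follows that $\chi_q$ is congruent modulo $q^\nu$ to an integer-valued polynomial of degree at most $t=q(m+\nu)$ in those coordinates. The number $R$ of its monomials satisfies
\[
R\le\binom{d'm+t}{t}\le(e(d'+1))^t=2^{O(\ell^4g)}.
\]
Let $S=2^{g+2}$. Multiply the polynomial by $\lfloor q^\nu/S\rfloor/q^\nu$, and round its coefficients to multiples of $1/M$, where $M\ge2^\nu Rq^t$. We obtain integer functions $a_r,b_r$ such that
\begin{equation}\label{eq:enc}
\frac1M\sum_{r\le R}a_r(x)b_r(y)\equiv\frac{\chi_q}{S}+e_q\pmod1,\qquad|e_q|\le2^{1-\nu}.
\end{equation}
Any row can be masked, that is, given $\chi_q=0$, by setting its $a_r$ to zero.

\emph{Step 3: counting.}
Choose $z=\ell^{O(1)}g$ with $z\ge L(2h)g$ and $z\ge\log_2R+3g$. Choose $k=\ell^{O(1)}$ so that Proposition~\ref{prop:rank} gives $Q\le2^{g/(200h)}$, and then choose $M$ of the form required there.

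Cut the matrix into tiles $\Omega$ whose rows are indexed by $\{0,1\}^\Xi\times X^h$ and whose columns are indexed by $Y^h$, where $|\Xi|=g$. The sides of a tile, and the cost of Steps 1 and 2 per row or column, are at most $2^{\ell^{O(1)}g}$. The exponent of $\ell$ here does not depend on $c$. For large $c$, these quantities are therefore at most $n^{0.1}$.

Apply Proposition~\ref{prop:rank} to \eqref{eq:enc}, using a separate copy of $X\times Y$ for each prime. Reduce each term of type (i) to $[0,M)$. Replace each term $ab$ of type (ii) by $\sum_j\mathrm{bit}_j(a)\cdot(2^jb\bmod M)$, after reducing $a$ to $[0,M)$. Dividing by $M$ gives
\[
V_q=n_q+\chi_q/S+e_q,\qquad n_q\text{ integer-valued},
\]
where $V_q$ is a sum of $Q'=\tO(Q)$ terms with values in $[0,1]$. Each term is a product of two functions, one possibly constant, that are independent of disjoint $z$-bit blocks in suitable coordinates.

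Since $|SV_q|\le2^{2g+2}$, expanding the product gives
\[
S^{h-1}\prod_qV_q\equiv\frac1S\prod_q\chi_q+e'\pmod1,\qquad
|e'|\le h2^{1-\nu}2^{(2g+3)(h-1)}\le2^{-3g}.
\]
Thus the sum of $\prod_qV_q$ over $\{0,1\}^\Xi$ determines the corresponding sum of $\prod_q\chi_q$, which is at most $S/4$.

Expand $\prod_qV_q$ into at most $Q'^h\le2^{g/100}$ products of $2h$ factors. The changes of coordinates for different primes are disjoint and do not involve $\Xi$. So Proposition~\ref{prop:sum} applies to each product, after clearing denominators. Finally, sum over $\omega\in\mathcal J$. In time $\tO(|\Omega|2^{-0.94g})$ per tile, we have counted the unmasked passing rows in every group of $2^g$ rows, for every column.

\emph{Step 4: listing.}
If a count equals one, then $g$ further counts, masked by the bits of $\Xi$, identify the row. We check that entry directly.

Suppose a column has at most $\varepsilon N/8$ unmasked negative entries, and group the rows at random. For the interval containing a given one of these entries, it is the only passing entry of its group with probability at least $1/2$. So a \emph{run}, consisting of $O(\log n)$ repetitions for every interval, lists them all. A run on $N'$ columns costs $\tO(\varepsilon^{0.9}NN'+Nn^{0.1})$.

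Use $\tO(1/\varepsilon)$ samples per column either to estimate its number of negative entries within a factor two or to certify that it is at most $\varepsilon N/8$. Handle columns with comparable estimates together. For columns with many negative entries, split the rows at random into parts that each contain $\Theta(\varepsilon N)$, and at most $\varepsilon N/8$, of them. Make one run per part, masking the other rows, and drop a column once its quota is met. Each run in which a column takes part, except its last, yields $\Omega(\varepsilon N)$ of its entries. There are $\tO(1/\varepsilon)$ runs, so the terms $Nn^{0.1}$ are negligible. The stated bound follows.
\end{proof}

\subsection{Missing Proofs in Sec.~\ref{sec:opt}}

\begin{proof}[Proof of Proposition~\ref{prop:screen}]
Treat each scale $t$ separately, and write $x_e=\exp(-s_e/t)$ and $z_v=z_{v,t}(\pi)$. By sampling, classify the vertices by a power of two within a factor four of $z_v$. Fix one class of rows and one class of columns. Let $V'$ be their union, let $\beta$ be the smaller of their two labels, and let $G$ be the set of pairs between them with $s_e\le t$. There are $\tO(1)$ such graphs in all.

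If $\beta\le16\varepsilon$, then $|G|=O(\varepsilon n^2)$, and we put all of $G$ into $E(\pi)$. Assume from now on that $\beta>16\varepsilon$. Give every row--column pair the weight
\[
w_{ij}=\frac{x_{ij}}{nz_i}+\frac{x_{ij}}{nz_j}+\frac{\varepsilon^3}{n},
\qquad\text{and put}\qquad \E(f)=\sum_{ij}w_{ij}(f_i-f_j)^2 .
\]
Pairs in $G$ have weight $\Omega(1/(\beta n))$.

\emph{There are few slowly varying directions.}
For $v\in V'$, let $P_{vu}=x_{vu}/\sum_{u'}x_{vu'}=O(1/(\beta n))$, and put $m_u=\sum_{v\in V'}P_{vu}$. Then
\[
\mathcal D:=\sum_{v\in V',u}P_{vu}(f_v-f_u)^2=O(\E(f)).
\]
By Jensen's inequality and the triangle inequality,
\[
\|f-Pf\|_{\ell^2(V')}\le\sqrt{\mathcal D},\qquad
\|f\|_{\ell^2(m)}\le\|f\|_{\ell^2(V')}+\sqrt{\mathcal D}.
\]
The map $P:\ell^2(m)\to\ell^2(V')$ has squared Hilbert--Schmidt norm $\sum P_{vu}^2/m_u\le\sum_u\max_vP_{vu}=O(1/\beta)$. It therefore has norm at most $1/2$ on a subspace of codimension $O(1/\beta)$. On that subspace,
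\begin{equation}\label{eq:poincare}
\|f\|^2_{\ell^2(V')}\le9\mathcal D=O(\E(f)).
\end{equation}

\emph{Smoothing.}
All weights lie between $\varepsilon^3/n$ and $3/(\varepsilon n)$. So uniform sampling of $\tO(n\varepsilon^{-4})$ pairs, with the estimated $z_v$, gives a Laplacian $L$ with $f^\top Lf=\Theta(\E(f))$ for all $f$, by (F3). Let $I'$ be the diagonal indicator of $V'$, and put
\[
\mathcal S=\big((L+I')^{-1}I'\big)^r,
\]
where $r$ is a large multiple of $\log n$. Diagonalize the two forms simultaneously, in a basis of vectors $\psi$ with $\psi^\top I'\psi=\lambda_\psi$ and $\psi^\top L\psi=1-\lambda_\psi$. Then $\mathcal S\psi=\lambda_\psi^r\psi$. By \eqref{eq:poincare}, all but $O(1/\beta)$ of the $\lambda_\psi$ are bounded away from one. Define
\[
R_{ij}=\sum_{\lambda_\psi<1}\frac{\lambda_\psi^{2r}}{1-\lambda_\psi}(\psi_i-\psi_j)^2 .
\]
Expanding in this basis gives
\begin{equation}\label{eq:smooth}
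\begin{gathered}
\sum_ew_eR_e=O(1/\beta),\qquad
\|\mathcal Sf-f\|^2_{\ell^2(V')}=O(r\E(f)),\\
((\mathcal Sf)_i-(\mathcal Sf)_j)^2=O(R_{ij}\E(f)).
\end{gathered}
\end{equation}

Using (F3), draw $O(\log n)$ vectors $\phi$ by applying $\mathcal S$ to Gaussian vectors of covariance $L^+$. Then $\phi_i-\phi_j$ has variance $R_{ij}$. Call a pair \emph{far} if $|\phi_i-\phi_j|>(\varepsilon n)^{-1/2}$ for one of these vectors, and \emph{near} otherwise. With high probability, near pairs have $R_e=O(1/(\varepsilon n))$ and far pairs have $R_e=\Omega(1/(\varepsilon n\log n))$. By \eqref{eq:smooth}, the graph $G$ has $\tO(\varepsilon n^2)$ far edges.

\emph{The set $E(\pi)$.}
Include all far edges of $G$. At each vertex, also include $\lceil\varepsilon n\rceil$ near edges of $G$, or all of them if there are fewer.

To list the far edges, sort both sides by $\phi$ and cut them into intervals of $\sqrt n$ vertices. Only $O(\sqrt n)$ pairs of intervals straddle a threshold, and we inspect these directly. To each pair of intervals lying entirely beyond a threshold, apply Proposition~\ref{prop:list}. For the near edges, apply Proposition~\ref{prop:list} to $G$ and its transpose, giving each vertex the quota $\lceil\varepsilon n\rceil$ plus its number of far edges. The total time is $\tO(\varepsilon^{0.9}n^2)$.

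\emph{An endangered pair forces large energy.}
Let $e=(i,j)$ satisfy $\Delta_e>s_e/2$. Take the scale with $t/2<s_e\le t$ and the graph $G$ containing $e$. Since $e\notin E(\pi)$, it is near, and both endpoints have at least $\varepsilon n$ near edges of $G$ in $E(\pi)$.

Let $f=\Delta u/t$ on rows and $f=-\Delta v/t$ on columns, so that $f_i-f_j>1/4$. Let $\bar f$ be $f$ clipped to $[f_j,f_j+1/4]$. For included near edges $(i,j')$ and $(i',j)$, the constraints on $\Delta$ give
\[
\bar f_{j'}-\bar f_{i'}\ge\tfrac14-\tfrac2{40}=\tfrac8{40}.
\]
Suppose $\E(\bar f)$ were at most a small constant times $\varepsilon n/\log n$. By \eqref{eq:smooth}, we could choose $i',j'$ at which $|\mathcal S\bar f-\bar f|\le1/40$. Also, $\mathcal S\bar f$ would change by at most $1/40$ across each near edge. The path $j',i,j,i'$ would then give $\bar f_{j'}-\bar f_{i'}\le5/40$, a contradiction.

Put $y_e=\Delta_e/t$. The weights $\varepsilon^3/n$ contribute at most $\varepsilon^3n$ to $\E(\bar f)$, so
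\begin{equation}\label{eq:energy}
\sum_v\frac1{nz_v}\sum_{e\ni v}x_e\min(1,y_e^2)=\Omega(\varepsilon n/\log n).
\end{equation}

\emph{Curvature.}
Let $z(\sigma)=z_{v,t}(\pi+\sigma\Delta)$. Cauchy--Schwarz gives $z'^2\le zz''$, and hence $(z^\alpha)''\ge\alpha^2z^\alpha z''/z$. Here $z^\alpha\ge\varepsilon^\alpha=\Omega(1)$. Feasibility of $\pi+\Delta$ gives $x_e\exp(\sigma y_e)\le x_e^{1-\sigma}$, so $z(\sigma)=O(z_v)$ for $0\le\sigma\le\alpha$. Therefore
\begin{align*}
z(0)^\alpha+z(1)^\alpha-2z(\tfrac12)^\alpha
&\ge\int_0^\alpha\sigma(z^\alpha)''\,d\sigma\\
&\ge\frac{\Omega(\alpha^2)}{nz_v}\sum_{e\ni v}x_e\int_0^\alpha\sigma y_e^2\exp(-\sigma|y_e|)\,d\sigma .
\end{align*}
The last integral is $\Omega(\alpha^2\min(1,y_e^2))$. Sum over $v$ and use \eqref{eq:energy}. The other scales contribute nonnegatively, by convexity.
\end{proof}

\subsection{Missing Proofs in Sec.~\ref{sec:cx}}

\begin{proof}[Proof of Proposition~\ref{prop:iter}]
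\emph{Cost of a step.}
The rounding keeps $\pi$ in $\mathcal B\cap(\tau\Z)^{2n}$ with all slacks at least $\tau$, so Proposition~\ref{prop:screen} applies. It also follows that $O(\log n)$ values of $\lambda$ suffice. Each is tested by Proposition~\ref{prop:list}.

For line~\ref{line:solve}, use the identity
\[
z^\alpha=\min_a\big\{(1-\alpha)\exp(\alpha a)+\alpha z\exp(-(1-\alpha)a)\big\},
\]
whose minimizer is $a=\ln z\in[\ln\varepsilon,1]$. For row $i$ and scale $t$, introduce the variable $y=u_i-(1-\alpha)ta$. Each resulting term is a convex function of $u_i-y$ or of $y-(-v_j)$. Columns are symmetric. So the problem involves only differences of the variables $u_i$, $-v_j$, the new variables, and a variable fixed at zero. In the relevant range each term is an exponential of size $O(1/\varepsilon)$, which $\varepsilon^{-O(1)}$ linear pieces approximate within $\varepsilon^{12}$. For small $\delta_0$, (F1) therefore solves line~\ref{line:solve} in time $\varepsilon n^{2+o(1)}$.

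\emph{The sampled barrier.}
Let $\hat z_{v,t}$ be the sampled version of $z_{v,t}$. For a fixed scale and a fixed feasible $\pi$, the bounded differences inequality gives $\sum_v|\hat z_{v,t}-z_{v,t}|\le\varepsilon^4n$, except with probability $\exp(-\Omega(n/\varepsilon))$. Take a union bound over a sufficiently fine grid, which has $n^{O(n)}$ points. Since $z^\alpha$ is $(1/\varepsilon)$-Lipschitz for $z\ge\varepsilon$, we obtain
\[
|\widehat\Phi-\Phi|\le\nu:=\varepsilon^2n
\]
at all feasible points of $\mathcal B$.

\emph{Progress of a step.}
Let $E'$ be any set containing all the sets $E(\pi)$ of the run. Let $\mathcal D$ consist of the points of $\mathcal B$ with nonnegative slacks on $E'$. On $\mathcal D$ we have $0\le\widehat\Phi\le W$, where $W=O(n\log n)$. The \emph{error} of an iterate is $F_\gamma(\pi)-\min_{\mathcal D}F_\gamma\ge0$. Rounding does not increase $\widehat\Phi$, and it increases $F_\gamma$ by at most one.

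If $\pi^*$ minimizes $F_\gamma$ on $\mathcal D$, then $(\pi^*-\pi)/40$ is allowed in line~\ref{line:solve}. So a step with $\lambda=1$ multiplies the error by at most $39/40$, up to an additive $O(\nu)$.

Suppose that $\lambda<1$. Then $\pi+2\lambda\Delta$ is infeasible, so Proposition~\ref{prop:screen} applies to $\lambda\Delta$. The convex function $\varphi(\sigma)=F_\gamma(\pi+\sigma\Delta)$ is within $\nu$ of its minimum over $[0,1]$ at $\sigma=1$. This implies $\varphi(\lambda/2)\ge\varphi(\lambda)-\nu$, and hence
\[
\varphi(0)-\varphi(\lambda)\ge\varphi(0)+\varphi(\lambda)-2\varphi(\lambda/2)-2\nu .
\]
Such a step therefore lowers the error by at least $\vartheta=\Omega(\varepsilon n/\log^5n)$.

\emph{Changing $\gamma$.}
Put $\rho=\sqrt\varepsilon$ and $\gamma_k=(1+\rho)^k\gamma_0$. There are $\tO(1/\rho)$ phases. Write $F_k=F_{\gamma_k}$, let $V_k$ be its minimum on $\mathcal D$, and let $\Phi_k$ be the value of $\widehat\Phi$ at a minimizer. We have
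\[
F_{k+1}=(2+\rho)F_k-(1+\rho)F_{k-1}=(1+\rho)F_k-\rho\widehat\Phi .
\]
By the first identity, increasing $\gamma$ turns an error $x$ into at most $3x+b_k$, where
\[
b_k=\big[(1+\rho)V_k-V_{k+1}\big]+\big[V_k-(1+\rho)V_{k-1}\big].
\]
By the second identity, $b_k\le\rho(\Phi_{k+1}-\Phi_{k-1})$. So every partial sum of the $b_k$ is at most $2\rho W$.

Let $e_k$ be the error at the start of phase $k$. The initial point minimizes $\widehat\Phi$ on $\mathcal B$, so $e_0\le2$. Since $(39/40)^{80}<1/6$,
\[
e_{k+1}\le e_k/2+b_k+O(\nu),\qquad\text{and thus}\qquad\sum_ke_k=\tO(\rho n).
\]
Phase $k$ has at most $(e_k+O(\nu))/\vartheta$ steps with $\lambda<1$. Taking $E'=[n]^2$, the total number of steps is
\[
\tO(1/\rho+\rho/\varepsilon)=\tO(\varepsilon^{-1/2}).
\]

\emph{Exactness.}
Now take $E'=E$. This set supports a plan, and $\mathcal B$ contains an optimal dual for it. Hence $\max_{\mathcal D}D=\OT_E$. In the last phase $\gamma\ge n^2/2$ and the error is $\tO(n)$, so
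\[
\OT_E-D(\pi)\le\frac{\tO(n)+W}{\gamma}<1 .
\]
The final $\pi$ is feasible for all pairs, so $D(\pi)\le\OT\le\OT_E$. Both optima are integers, and therefore they are equal.
\end{proof}
\end{document}
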